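# Counting and Locating the Regions Affected by an Update to a Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications such as mutation studies change a few factors of a graphical model and ask where the change is felt. For a unique MAP configuration the answer is simple: after $k$ factors change, the altered part of the elimination tree has at most $k$ components. Marginals behave differently, since an update can be almost invisible at the changed factors and large between them. In this paper, we determine how many separate regions an update can affect. Fix an elimination tree whose separators have at most $D$ joint states, and measure the change of each bag and separator marginal in total variation. A *region* is a component of the set where the change exceeds $\varepsilon$ in which the change somewhere reaches $\varepsilon+\eta$. We prove that there are $O(k+kD\varepsilon\min(1,D\varepsilon)/\eta^2)$ regions, whatever the size of the model and the values of its factors. Chains attain this bound whenever $k\ge2$, $D\ge16$ and $12\eta\le\varepsilon\le1/2$. The main tool is a data-processing inequality, sharp up to a constant, for Markov chains that are reweighted at both ends. Its proof also gives an algorithm. Given a cluster tree for a model with $n$ factors, width $w$ and domain size $d$, we approximate to within $\eta$ every change on the subtree spanning the changed factors, or on the whole model if it is a chain. This takes $k\,d^{O(w)}\eta^{-2}\log n$ exact arithmetic operations, however many marginals have moved.

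## 1. Introduction

A graphical model is often used to compare two situations that differ in a few places. A sequence is mutated at several positions, or a ligand fixes several sidechains of a protein, and we want to know which other parts of the model respond. Sümer et al. (2011) designed the *cluster tree* for such tasks. For models of bounded width and domain size, it absorbs a changed factor and returns any requested marginal in logarithmic time. It also finds the changed entries of a maximum *a posteriori* (MAP) configuration without being told where to look.

The MAP procedure relies on the fact that an unmodified cluster keeps its optimal configuration when its boundary does. This fact determines the shape of the change. If the optimum is unique before and after the update, then every component of the altered part of the elimination tree contains a changed factor.

We ask the corresponding question for marginals: *into how many separate regions can the effect of an update fall?*

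For one changed factor there is at most one region, because the data-processing inequality makes the effect decrease with distance. For two, this argument fails. The part of the model between them receives a new message from each side, as the degree-two clusters of Sümer et al. do. The two influences may cancel in one place and reinforce each other in the next. For example, there are chains with $D$ states in which both end variables move by at most about $2/D$, while a variable between them moves by almost 1. One might expect a long chain to alternate between affected and unaffected stretches as often as its length allows.

We show that it cannot. The number of alternations of a given height is bounded independently of the length of the chain and the values of its factors, and we find the right order of this bound. As a consequence, the effect of an update along any path has a short approximate description, which the cluster tree can compute.

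### 1.1 Related Work

Delcher et al. (1996) obtained logarithmic-time updates and queries for tree-structured networks. Sümer et al. (2011) treated general factor graphs, structural changes and MAP configurations. Papachristoudis and Fisher (2015) restrict message passing to the paths that connect measurements and queries, and Nath and Domingos (2010) propagate outward from the changed evidence while the messages change appreciably. Feng et al. (2019) update samples under weak-dependence conditions. To our knowledge, no earlier result bounds the number of affected regions independently of the model size for arbitrary factors. The best method we know of for describing the change along a chain compares all marginals, in linear time.

Sensitivity analysis bounds how *large* a change can be (Chan and Darwiche, 2005; Ihler et al., 2005). Strong data-processing inequalities quantify how it decays along the arrows of a Bayesian network (Polyanskiy and Wu, 2017). Neither limits how often it can rise and fall.

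Two chains that differ only at their ends have the same bridges (Léonard et al., 2014). The stability of such chains under changes of their end marginals is studied in entropic optimal transport (Luise et al., 2019; Eckstein and Nutz, 2022), with constants that depend on the cost function. Our Lemma 2 is a finite-state estimate of this kind. It adapts the standard fact that an electrical current crosses each level of the potential in only one direction, and we claim no novelty for it.

Our main proof borrows the idea of exchanging two paths after they meet from Karlin and McGregor (1959). Its deterministic counterpart, that two unique shortest paths separate at most once, underlies the distance preservers of Coppersmith and Elkin (2006). The closest probabilistic result in spirit is the decomposition–separation theorem (see Sonin, 2008), in which a bound on the number of states limits the mixing within a single inhomogeneous chain. It does not compare two chains reweighted at both ends.

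### 1.2 Contributions

Consider a chain $Y_0,\dots,Y_L$ with at most $D$ states per variable, and change the factors at its two ends. Let $\delta_i$ be the total variation distance between the old and new marginals of $Y_i$. Our main inequality (Theorem 5) implies that for all $i_0<i_1<\cdots$,

$$\sum_t(\delta_{i_t}-\delta_{i_{t-1}})^2\le 8D^2(\delta_0+\delta_L)^2. \tag{1}$$

The factors may be arbitrary nonnegative tables. Neither the exponent on the left nor the order of the constant can be lowered.

We then consider $k$ changed factors in a fixed elimination tree. We prove the bound on the number of regions stated in the abstract (Theorem 6), and a matching lower bound for $k\ge2$, $D\ge16$ and $12\eta\le\varepsilon\le1/2$ (Theorem 8). In particular, for $\eta=\gamma\varepsilon$ with $\gamma\le1$ there are $O(kD^2/\gamma^2)$ regions at every scale $\varepsilon$.

Finally, we show that the cluster tree can approximate the change on the subtree spanning the changed factors by a step function with $O(kD/\eta^2)$ pieces and error $\eta$. The cost is $d^{O(w)}\log n$ times this bound (Theorem 9). The same procedure estimates the largest change of any bag marginal to within a prescribed relative error.

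### 1.3 Outline

Section 2 fixes notation and reduces an update to a collection of chains. Section 3 proves the two-sided data-processing inequality. Section 4 gives the upper and lower bounds on the number of regions, and Section 5 gives the algorithm. Section 6 discusses open questions.

## 2. Background

We consider a distribution $P$ proportional to a product of $n$ nonnegative factors $f_v$, over variables with at most $d$ values each.

### 2.1 Elimination Trees and Cluster Trees

An *elimination tree* $T$ has the factors as its nodes. We view it as a tree decomposition: node $v$ has a *bag* of variables containing the arguments of $f_v$, and the bags containing any one variable form a subtree. The *separator* of an edge is the intersection of its two bags. Bags have at most $w+1$ variables, and $D\le d^{w+1}$ bounds the number of joint states of a separator. In a chain of pairwise factors the separators are single variables, so we may take $D=d$.

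An *update* replaces $k$ factors by arbitrary nonnegative functions of their bags and leaves $T$ and the bags fixed. We call the new distribution $P'$, and assume that both normalizing constants are positive.

A *site* is a node or an edge of $T$, and each edge is adjacent to its two endpoints. For a site $z$, let $\delta(z)$ be the total variation distance between the marginals of $P$ and $P'$ on its bag or separator. We call $\delta$ the *profile* of the update. Marginalization gives $\delta(e)\le\delta(v)$ whenever $v$ is an endpoint of $e$.

For $\varepsilon,\eta>0$, an *$(\varepsilon,\eta)$-region* is a connected component of $\{z:\delta(z)>\varepsilon\}$ that contains a site with $\delta(z)\ge\varepsilon+\eta$. Theorem 8 shows that some margin $\eta$ is needed for any bound independent of $n$.

In Section 5 we use the following facts from Sümer et al. (2011, Sections 3 and 4). As they do, we assume there that dummy factors have reduced the maximum degree of $T$ to three.

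- The cluster tree has depth $O(\log n)$ and one cluster for each node $v$. The cluster of $v$ is a connected subtree of $T$, made up of $v$ and at most three child clusters.
- A cluster has at most two boundary edges. If it has two, then $v$ lies on the path between them. Its children are then at most one degree-two cluster on each side of $v$ along this path, and at most one degree-one cluster.
- Each cluster stores its *cluster function*, the product of its factors summed over all variables outside its boundary separators.
- The structure is built in $d^{O(w)}n$ time, and absorbs a changed factor in $d^{O(w)}\log n$ time.

### 2.2 Viewing an Update as a Collection of Chains

Let $A$ be a nonempty set of nodes containing all changed factors. The *skeleton* is the smallest subtree of $T$ containing $A$. Its *key nodes* are the members of $A$ and the nodes of degree at least three in the skeleton. They divide the skeleton into paths, which we call *links*. If $|A|=k\ge2$, there are at most $2k-2$ key nodes and $2k-3$ links.

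A *two-sided pair* is a pair of probability distributions of the form

$$P(y)=g(y_0)\prod_{i=1}^L\psi_i(y_{i-1},y_i)\;h(y_L),\qquad P'(y)=g'(y_0)\prod_{i=1}^L\psi_i(y_{i-1},y_i)\;h'(y_L), \tag{2}$$

where all functions are nonnegative and each $y_i$ has at most $D$ values. For $i\le j$, write $\delta_{ij}$ for the total variation distance between the two laws of $(Y_i,Y_j)$. Put $\delta_i=\delta_{ii}$ and $\Delta=\delta_{0L}$.

The restriction of a two-sided pair to an interval of indices is again a two-sided pair. Moreover, given $(Y_i,Y_j)$, the variables between them have the same conditional law under $P$ and $P'$. Applying a common kernel cannot increase total variation, so

$$\delta_{i'j'}\le\delta_{ij}\qquad\text{for } i\le i'\le j'\le j. \tag{3}$$

**Lemma 1** *The profile is nonincreasing along any path leading away from the skeleton. If a link has edges $e_0,\dots,e_L$ and interior nodes $v_1,\dots,v_L$, then the old and new laws of its separators form a two-sided pair, with $\delta(e_i)=\delta_i$ and $\delta(v_i)=\delta_{i-1,i}$.*

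**Proof** Let $e$ be an edge outside the skeleton and $v$ its farther endpoint. No factor beyond $e$ has changed, so the bag of $v$ has the same conditional law given the separator of $e$ in both models. Hence $\delta(v)\le\delta(e)$. Since $\delta(e)$ is at most the value at the nearer endpoint, the first claim follows.

For the second, let $y_i$ be an assignment to the separator of $e_i$. Multiply $f_{v_i}$ by all factors in the subtrees hanging from $v_i$, and sum out the variables outside the two adjacent separators. Call the result $\psi_i(y_{i-1},y_i)$, with value zero if $y_{i-1}$ and $y_i$ disagree on a shared variable. These functions involve only unchanged factors. By the running intersection property we obtain (2), where $g,h,g',h'$ are the suitably normalized messages entering the link. Finally, the bag of $v_i$ contains both separators, and its conditional law given them is unchanged. Thus $\delta(v_i)=\delta_{i-1,i}$. ∎

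## 3. Data Processing with Two Boundaries

Fix a two-sided pair. If only its left end has changed, then $\delta_{ij}=\delta_i$ for all $i\le j$. This is the usual data-processing inequality: once $Y_i$ is known, $Y_j$ does not help to tell the two models apart. In general $\delta_{ij}$ can exceed $\delta_i$. We show that every such excess uses up part of a fixed budget.

### 3.1 A Linear Form for the Change

We first express $P-P'$ in terms of a single Markov chain. Put $\sigma=g/(g+g')$ and $\rho=h'/(h+h')$, with $0/0=0$. Then

$$g(y_0)h(y_L)-g'(y_0)h'(y_L)=(g+g')(y_0)\,(h+h')(y_L)\,\bigl(\sigma(y_0)-\rho(y_L)\bigr).$$

Let $Q$ be the Markov chain whose law is proportional to $(g+g')(y_0)\prod_i\psi_i\,(h+h')(y_L)$, and let $Z$ be its normalizing constant. With $S=Z\sigma(Y_0)$ and $R=Z\rho(Y_L)$ we have the exact identity

$$P-P'=(S-R)\,Q. \tag{4}$$

All expectations in this section refer to $Q$. Since $S-R$ depends only on $(Y_0,Y_L)$ and has mean zero,

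$$\mathbb E(S-R)^+=\mathbb E(R-S)^+=\Delta .$$

It helps to picture a trajectory as carrying weight $|S-R|$ from the point $S$ to the point $R$ of the real line. Little weight crosses any one point.

**Lemma 2** *For every nondecreasing $\varphi:\mathbb R\to\{0,1\}$,*

$$\mathbb E\bigl[\,|S-R|\,;\ \varphi(S)\ne\varphi(R)\bigr]\le\delta_0+\delta_L .$$

*Consequently $\Delta\le\min\bigl(1,\,D(\delta_0+\delta_L)\bigr)$.*

**Proof** By monotonicity, the left side equals $\mathbb E[(S-R)(\varphi(S)-\varphi(R))]$. By (4), this is

$$(P-P')\{\varphi(S)=1\}-(P-P')\{\varphi(R)=1\}.$$

The first event depends only on $Y_0$ and the second only on $Y_L$, which gives the bound.

Together $S$ and $R$ take at most $2D$ values, so $2D-1$ functions $\varphi$ suffice to separate all distinct values. Summing over them gives $2\Delta=\mathbb E|S-R|\le(2D-1)(\delta_0+\delta_L)$. ∎

### 3.2 Constructing a Clock

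Let $\tilde Y$ be an independent copy of $Y$, with associated values $\tilde S$ and $\tilde R$. We construct a martingale that vanishes whenever the two copies meet. Its positive part must then grow whenever they separate in a way that distinguishes $P$ from $P'$.

Let $\omega(s,\tilde s)$ be $1$, $1/2$ or $0$ according as $s>\tilde s$, $s=\tilde s$ or $s<\tilde s$. Define

$$\kappa(s,\tilde s,r,\tilde r)=\omega(s,\tilde s)\bigl[(s-r)^+(\tilde r-\tilde s)^++(\tilde s-r)^+(\tilde r-s)^+\bigr],$$

$$\Xi=\kappa(S,\tilde S,R,\tilde R)-\kappa(S,\tilde S,\tilde R,R).$$

Let $\mathcal F_i$ be generated by both copies up to index $i$, and put

$$M_i=\mathbb E[\Xi\mid\mathcal F_i],\qquad c_i=\mathbb E\,M_i^+ .$$

Jensen's inequality gives $0\le c_0\le\dots\le c_L=\mathbb E\,\Xi^+$.

**Lemma 3** *For $i<j$ we have $(\delta_{ij}-\delta_i)^2\le D\,(c_j-c_i)$.*

**Proof** Write $\nu(x,y)=(P-P')\{Y_i=x,Y_j=y\}$. For each $x$, let $B_x=\{y:\nu(x,y)>0\}$ and

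$$a_x=\sum_{y\in B_x}\nu(x,y),\qquad b_x=-\sum_{y\notin B_x}\nu(x,y).$$

Both numbers are nonnegative. We have $\delta_{ij}=\frac12\sum_x(a_x+b_x)$ and $\delta_i=\frac12\sum_x|a_x-b_x|$. Hence, by the Cauchy–Schwarz inequality,

$$\delta_{ij}-\delta_i=\sum_x\min(a_x,b_x)\le\Bigl(D\sum_xa_xb_x\Bigr)^{1/2}.$$

It remains to show that $c_j-c_i\ge\sum_xa_xb_x$.

On the event $Y_i=\tilde Y_i$, the variables $R$ and $\tilde R$ are independent and identically distributed given $\mathcal F_i$. Exchanging them changes the sign of $\Xi$, so $M_i=0$ on this event. On its complement, Jensen's inequality gives $\mathbb E[M_j^+;Y_i\ne\tilde Y_i]\ge c_i$. The events

$$E_x=\{Y_i=\tilde Y_i=x,\ Y_j\in B_x,\ \tilde Y_j\notin B_x\}$$

are disjoint and belong to $\mathcal F_j$. Therefore

$$c_j-c_i\ \ge\ \mathbb E[M_j^+;\,Y_i=\tilde Y_i]\ \ge\ \sum_x\mathbb E[\Xi;E_x]. \tag{5}$$

Fix a state $x$ of positive probability; the others have $a_x=b_x=0$. Put

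$$U(r)=\mathbb E[(S-r)^+\mid Y_i=x],\qquad V(r)=\mathbb E[(r-S)^+\mid Y_i=x].$$

Given $Y_i=\tilde Y_i=x$, the variables $S$ and $\tilde S$ are independent and identically distributed. By the Markov property they are also independent of both futures. The bracket in $\kappa$ is symmetric in $(s,\tilde s)$, and $\omega(s,\tilde s)+\omega(\tilde s,s)=1$. The conditional mean of $\kappa(S,\tilde S,r,\tilde r)$ is therefore half that of the bracket, namely $U(r)V(\tilde r)$.

Let $u_1,v_1$ be the integrals of $U(R),V(R)$ over $\{Y_i=x,Y_j\in B_x\}$, and let $u_2,v_2$ be their integrals over $\{Y_i=x,Y_j\notin B_x\}$. All four are nonnegative. By (4) and the Markov property, $u_1-v_1=a_x$ and $v_2-u_2=b_x$. Independence of the copies now gives

$$\mathbb E[\Xi;E_x]=u_1v_2-u_2v_1=(v_1+a_x)(u_2+b_x)-u_2v_1\ge a_xb_x .$$

Together with (5), this proves the lemma. ∎

The factor $\omega$ was chosen so that $\Xi$ is positive only when the two trajectories cover intersecting intervals of the line. Lemma 2 limits the weight of such pairs.

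**Lemma 4** *We have $c_L\le4\Delta(\delta_0+\delta_L)$.*

**Proof** The function $\kappa$ is nonnegative, nonincreasing in $r$ and nondecreasing in $\tilde r$. Thus $\Xi\le0$ when $R\ge\tilde R$. Also $\Xi=0$ when $S<\tilde S$. For $s\ge\tilde s$, the second term in the bracket of $\kappa$ is at most the first. Hence

$$\Xi^+\le2\,(S-R)^+(\tilde R-\tilde S)^+\;\mathbf 1\{\tilde S\le S,\ R<\tilde R\}.$$

The indicator is at most $\mathbf 1\{R<\tilde S\le S\}+\mathbf 1\{\tilde S\le R<\tilde R\}$.

For the first of these terms, condition on $\tilde Y$ and apply Lemma 2 to $Y$ with $\varphi(t)=\mathbf 1\{t\ge\tilde S\}$. Its contribution is at most $2(\delta_0+\delta_L)\,\mathbb E(\tilde R-\tilde S)^+=2\Delta(\delta_0+\delta_L)$. For the second, condition on $Y$ and apply Lemma 2 to $\tilde Y$ with $\varphi(t)=\mathbf 1\{t>R\}$. This gives the same bound. ∎

Read from right to left, (2) is still a two-sided pair. The same construction therefore gives numbers $\bar c_0\ge\dots\ge\bar c_L\ge0$ with $(\delta_{ij}-\delta_j)^2\le D(\bar c_i-\bar c_j)$ and $\bar c_0\le4\Delta(\delta_0+\delta_L)$. We call $\tau_i=D(c_i-\bar c_i)$ the *clock* of the pair.

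**Theorem 5 (Two-sided data processing)** *The clock of every two-sided pair is nondecreasing and satisfies*

$$(\delta_{ij}-\delta_i)^2+(\delta_{ij}-\delta_j)^2\le\tau_j-\tau_i\qquad\text{for all } i<j, \tag{6}$$

$$\tau_L-\tau_0\le8D(\delta_0+\delta_L)\min\bigl(1,\,D(\delta_0+\delta_L)\bigr). \tag{7}$$

*In particular $(\delta_j-\delta_i)^2\le\tau_j-\tau_i$, and (1) holds.*

**Proof** Adding Lemma 3 to its reversal gives (6), and Lemmas 2 and 4 give (7). Since $\delta_{ij}\ge\max(\delta_i,\delta_j)$, one of the two differences in (6) is at least $|\delta_j-\delta_i|$. Summing over consecutive indices of a subsequence gives (1). ∎

## 4. Counting Affected Regions

We now bound the number of regions in an arbitrary elimination tree, and then construct chains that attain the bound.

### 4.1 An Upper Bound

By Lemma 1, every region attains its largest value on the skeleton. Apart from the few that contain a key node, each region corresponds to an excursion of the profile along a link, and each excursion advances the clock.

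**Theorem 6** *Let $T$ be a fixed elimination tree whose separators have at most $D$ states. An update to one factor has at most one $(\varepsilon,\eta)$-region. An update to $k\ge2$ factors has at most*

$$(2k-2)+(2k-3)\,\frac{8D\varepsilon\min(1,2D\varepsilon)}{\eta^2}$$

*such regions.*

**Proof** Let $A$ be the set of changed factors. By Lemma 1 and the inequality $\delta(e)\le\delta(v)$, every region contains a skeleton node with $\delta\ge\varepsilon+\eta$. This settles the case $k=1$.

For $k\ge2$, at most $2k-2$ regions contain a key node. Any other region meets the skeleton in an interval inside one link. If an edge belongs to a region, so do both its endpoints. The interval therefore lies strictly between two edges $e_i,e_j$ of the link with $\delta_i,\delta_j\le\varepsilon$. It contains a node with $\delta\ge\varepsilon+\eta$, so $\delta_{ij}\ge\varepsilon+\eta$ by (3).

Suppose that a link carries $m\ge1$ such regions. Restrict its two-sided pair to the indices from the first bounding edge to the last. Both end distances are at most $\varepsilon$, so by (7) the clock of the restricted pair advances by at most $16D\varepsilon\min(1,2D\varepsilon)$. The index intervals of the $m$ regions have disjoint interiors, and by (6) the clock advances by at least $2\eta^2$ across each. Hence $m\le8D\varepsilon\min(1,2D\varepsilon)/\eta^2$. Summing over links completes the proof. ∎

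### 4.2 Realizing a Prescribed Profile

For the lower bound we need a way to design two-sided pairs. Place one unit of red mass and one unit of blue mass on finitely many points of the line. A *play* is a sequence of such configurations $(p_t,p'_t)$, $0\le t\le L$, in which red mass moves only to the left and blue mass moves only to the right. Every play approximates the old and new marginals of some chain.

**Lemma 7** *Suppose that every configuration of a play occupies at most $D$ points. For each $\zeta>0$, there is a two-sided pair whose marginals at index $t$ are within $\zeta$ of $p_t$ and $p'_t$ in total variation, for all $t$.*

**Proof** Number all points ever used as $1,2,\dots$ from left to right. Split the play into elementary moves. Each sends a fraction $\theta$ of the red mass at a point $x$ to some $y<x$, or a fraction $\theta$ of the blue mass at $x$ to some $y>x$. The configurations depend continuously on these fractions, so at the cost of an arbitrarily small error we may assume that every $\theta<1$.

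For move number $s$ we construct stochastic matrices $K_s,K'_s$ and a positive vector $z_s$ such that, for all points $a$ and $b$,

$$K'_s(a,b)=K_s(a,b)\,z_s(b)/z_{s-1}(a). \tag{8}$$

Start with $z_0(a)=\Lambda^a$, where $\Lambda$ is large. For a red move, let $K_s$ be the matrix that performs it. Let $z_s$ agree with $z_{s-1}$ except that

$$z_s(x)=\frac{z_{s-1}(x)-\theta z_{s-1}(y)}{1-\theta},$$

and define $K'_s$ by (8). Then $K'_s$ is the identity except in row $x$, where it sends the fraction $\theta z_{s-1}(y)/z_{s-1}(x)$ to $y$ and keeps the rest. For a blue move, do the same with $K_s$ and $K'_s$ exchanged and each $z$ replaced by its reciprocal. This substitution preserves (8).

By induction on $s$, each $z_s(a)\Lambda^{-a}$ has a finite positive limit as $\Lambda\to\infty$. So for large $\Lambda$ all vectors are positive and all matrices are stochastic. Moreover, the matrix of the colour that should not move tends to the identity.

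Run the matrices $K_s$ from $p_0$ and the matrices $K'_s$ from $p'_0$. The marginals of these two chains approximate the play as closely as we like. By (8), the ratios of the $z_s$ telescope along every trajectory, so the second chain uses the same matrices $K_s$ with different end factors. Multiplying the matrices between consecutive configurations gives the form (2).

Finally, restrict each $Y_t$ to the points occupied in configuration $t$ and renormalize. This preserves the form (2) and leaves at most $D$ states per variable. It conditions each chain on an event whose probability is arbitrarily close to 1. ∎

As an example, keep the blue mass uniform on $\{0,\dots,m-1\}$. Start the red mass uniform on $\{1,\dots,m\}$ and shift it left by $1/2$ twice. The three distances are $1/m$, $1$ and $0$, and at most $2m$ points are occupied at a time. This is the example mentioned in Section 1.

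### 4.3 A Matching Lower Bound

Our play has two levels. At the lower level, a red pile and a blue pile pass through each other grain by grain, which produces many small overlaps. At the upper level we repeat this with many piles. Nearly all idle piles sit on a pile of the opposite colour, so the total distance stays close to $\varepsilon$.

**Theorem 8** *There is an absolute constant $c>0$ with the following property. For all $k\ge2$, $D\ge16$ and $0<12\eta\le\varepsilon\le1/2$, some chain with at most $D$ states per variable has an update to at most $k$ unary factors with at least*

$$c\,k\,\frac{D\varepsilon\min(1,D\varepsilon)}{\eta^2}$$

*$(\varepsilon,\eta)$-regions.*

**Proof** It suffices to treat $k=2$, since $\lfloor k/2\rfloor$ independent copies can be joined into one chain by constant factors. Set

$$\mu=\frac{\varepsilon+2\eta}{3},\qquad m=\min\bigl(\lfloor D/4\rfloor,\lfloor1/\varepsilon\rfloor\bigr),\qquad q=\lfloor D/8\rfloor,\qquad J=\Bigl\lfloor\frac{\varepsilon}{6\eta}\Bigr\rfloor\ge2 .$$

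Each colour has piles numbered $0,\dots,m+1$, each of mass $\mu$. This is possible because $(m+2)\mu\le(1/\varepsilon+2)\cdot7\varepsilon/18<1$. The remaining mass of both colours stays at one otherwise unused point.

*The upper level.* Blue pile $i$ waits at $2i-1$ and finishes at $2i$. Red pile $i$ waits at $2i+1$ and finishes at $2i-2$. The play has stages $j=1,\dots,m$. During stage $j$, the piles numbered below $j$ have finished, those numbered above $j$ are waiting, and the two piles numbered $j$ lie in the open interval $(2j-1,2j)$.

A waiting red pile $i\le m$ coincides with blue pile $i+1$, and a finished red pile $i\ge1$ coincides with blue pile $i-1$. The piles not paired in this way are the red piles $0,j,m+1$ and the blue piles $j-1,j,j+1$. The distance between the colours is therefore $3\mu$ minus the overlap of the two piles numbered $j$.

*The lower level.* Split each of these two piles into $qJ$ equal grains. Inside $(2j-1,2j)$, choose points in the order

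$$\text{sink},\ \text{depot }0,\ \text{lane }1,\ \text{depot }1,\ \dots,\ \text{lane }J,\ \text{depot }J,\ \text{source},$$

where each lane consists of $2q$ points. The red pile starts at the source and the blue pile at depot 0. For $l=1,\dots,J$, do the following.

1. Move $q$ red grains from the source to the odd-numbered points of lane $l$, one to each.
2. Send the blue grains in single file from depot $l-1$ to depot $l$. At step $t$, grain $a\in\{0,\dots,qJ-1\}$ is at point $t-2a$ of the lane. It is at the first depot if $t-2a\le0$, and at the second if $t-2a>2q$.
3. Move the $q$ red grains to the sink.

Within and between stages, red moves only left and blue moves only right. At most $2q+4$ points are occupied inside the interval, and at most $m+4$ outside it. The total is at most $D/2+8\le D$.

*Counting.* At each odd step $t$ with $2q-1\le t\le2qJ-1$, all $q$ red grains in the lane are covered. The distance is then $3\mu-\mu/J$, which is less than $\varepsilon$ because $\mu/J>2\eta$. At the next step no grain is covered, and the distance is $3\mu=\varepsilon+2\eta$. The number of these alternations is

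$$mJ\,(qJ-q+1)\ \ge\ \tfrac12\,m\,q\,J^2 .$$

Here $m\ge\min(D,1/\varepsilon)/8$, $q\ge D/16$ and $J\ge\varepsilon/(12\eta)$, so the count has the required order.

Apply Lemma 7 with $\zeta$ small enough that the low values stay below $\varepsilon$ and the high values stay above $\varepsilon+\eta$. Each alternation then contributes a different region. ∎

The construction also shows that Theorem 5 is sharp. Its end distances are at most $2\varepsilon$, while its squared increments sum to $\Omega(D\varepsilon\min(1,D\varepsilon))$. Thus (7) has the right order, and the choice $\varepsilon=1/D$ shows the same for (1). If instead we fix $D$ and $\varepsilon$ and let $\eta\to0$, the sum of the $p$-th powers of the absolute increments is unbounded for every $0<p<2$.

## 5. Computing the Profile with a Cluster Tree

Theorem 5 implies that the profile along a link is close to a step function with few steps. To find the steps, we need to recognize a degree-two cluster on which the profile is almost constant without looking inside it.

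The old and new marginals of its boundary are not enough. Suppose that both ends of a binary chain are clamped to 0 before the update and to 1 after it. If the interior variables are copies of the ends, the profile is 1 throughout. If one of them is independent of all other variables, the profile vanishes there. The boundary marginals are the same in both cases.

The clock supplies the missing test. If $\tau_j-\tau_i\le\eta^2$, then Theorem 5 gives $|\delta_l-\delta_i|\le\eta$ for $i\le l\le j$. For a node $v_l$ in between, (3) and (6) give $\delta_l\le\delta(v_l)\le\delta_{ij}\le\delta_i+\eta$. Hence

$$|\delta(z)-\delta_i|\le\eta\quad\text{for every site $z$ of the link between $e_i$ and $e_j$.} \tag{9}$$

### 5.1 Evaluating the Clock

Suppose that we know the end messages $g,h,g',h'$ of a link, the prefix product $\psi_1\cdots\psi_i$ and the suffix product $\psi_{i+1}\cdots\psi_L$. These give $\delta_i$, the functions $S$ and $R$, and the laws of $(Y_0,Y_i)$ and $(Y_i,Y_L)$ under $Q$.

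In $O(D^3)$ operations we tabulate $\mathbb E[(s-R)^+\mid Y_i=x]$ and $\mathbb E[(R-s)^+\mid Y_i=x]$ for all values $s$ of $S$ and all states $x$ of positive probability. The value of $M_i$ depends only on $(Y_0,\tilde Y_0,Y_i,\tilde Y_i)$. It is $\omega$ times a signed sum of four products of these table entries. Thus $c_i$ costs $O(D^4)$ operations, and by symmetry so do $\bar c_i$ and $\tau_i$.

### 5.2 Searching the Cluster Tree

A *stretch* is either an interior node of a link, or a degree-two cluster whose two boundary edges lie on one link. Its matrix is the product of the $\psi_i$ that it covers. For a cluster, this is the stored cluster function, with zeros at inconsistent boundary assignments. A cluster stretch splits into at most three consecutive stretches: its own node and its degree-two children. The *increment* of a stretch is the difference of the clock values at its two ends. Figure 1 gives the procedure.

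```
Profile(cluster tree, A, η)
  Contract each maximal cluster that contains no node of A
  Run sum-product on the contracted tree, for the old and the new factors
  Output δ at every key node
  for each link
    Compute prefix and suffix products, δ and τ at the ends of its stretches
    while some cluster stretch has increment greater than η²
      Split it, and compute the same quantities at the new ends
    endwhile
    Group consecutive stretches greedily, and output the groups
  endfor
```

*Figure 1: Approximating the profile on the skeleton. A cluster is split only when the clock advances appreciably across it.*

The procedure reads only cluster functions that the update leaves unchanged. It can therefore assess a hypothetical update without modifying the cluster tree. We count exact arithmetic operations and comparisons, and write $\delta^*=\max_z\delta(z)$.

**Theorem 9** *Suppose that we are given a cluster tree for $T$, a set $A$ of $k$ nodes containing all changed factors, and their old and new tables. For $0<\eta\le1$, put*

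$$N=k+\frac{kD\delta^*\min(1,D\delta^*)}{\eta^2}=O\!\left(\frac{kD}{\eta^2}\right).$$

*In $O\bigl((D^4+d^{w+1})N\log n\bigr)$ operations we can partition the skeleton into $O(N)$ connected pieces, and give for each piece a value within $\eta$ of $\delta(z)$ at all its sites $z$. For $0<\gamma\le1$, error at most $\gamma\delta^*$ can be achieved with $N$ replaced by $kD^2/\gamma^2$, without knowing $\delta^*$.*

**Proof** Only $O(k\log n)$ clusters contain a node of $A$, and each has at most three children. The contracted tree therefore has $O(k\log n)$ nodes, with tables of size at most $\max(D^2,d^{w+1})$.

A contracted cluster has at most two boundary edges and contains no node of $A$. If it meets the skeleton, it is therefore a stretch. So all key nodes survive the contraction, and every link appears as a sequence of stretches. Sum-product gives the marginals at the key nodes, the end messages of each link, and the matrices $\psi_i$ of its surviving nodes.

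Prefix and suffix products for these initial stretches cost $O(D^3)$ each. When a cluster is split, we form the matrix of its own node from its factor and its degree-one child, if any. A constant number of matrix multiplications then gives the products at the new ends. By Section 5.1, every stretch considered costs $O(D^4+d^{w+1})$ operations.

Let $B$ be the total increment of a link. The clusters that are split form a forest of depth $O(\log n)$. Its leaves are disjoint and have increments greater than $\eta^2$, so there are at most $B/\eta^2$ of them. Hence the link requires $O((B/\eta^2)\log n)$ splits. By (7), $B\le16D\delta^*\min(1,2D\delta^*)$, and summing over links gives the running time.

When the loop ends, every stretch with increment greater than $\eta^2$ is a single node, and it forms a group by itself. We group the others from left to right, extending a group as long as its total increment is at most $\eta^2$. Any two consecutive groups have total increment greater than $\eta^2$, so there are at most $2B/\eta^2+1$ groups.

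Each edge that bounds a group is reported as a piece with its exact value. The sites strictly inside a group form one more piece. For a group with increment at most $\eta^2$ we report the value at its first edge, which is accurate by (9). For a single node we compute $\delta_{i-1,i}$ exactly from its matrix and the adjacent products.

For the last claim, let $\delta^\circ\le\delta^*$ be the largest value at a key node, which is known after the sum-product pass. Both end distances of every link are at most $\delta^\circ$. If $\delta^\circ=0$, the whole profile vanishes by Lemmas 1 and 2 and (3). Otherwise take $\eta=\gamma\delta^\circ$. Then (7) gives $B/\eta^2\le32D^2/\gamma^2$ on every link. ∎

By Lemma 1, the maximum of the profile is attained on the skeleton. The second part of Theorem 9 therefore estimates the largest change of any bag marginal in the entire model to relative error $\gamma$. Adding two nodes to $A$ brings any chosen path into the skeleton. For a hidden Markov model we add the two ends, and obtain the change in the posterior of every hidden variable to within $\eta$.

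The bound of $O(kD/\eta^2)$ pieces is optimal in the worst case for $k\ge2$, $D\ge16$ and $\eta\le1/72$. This follows from Theorem 8 with $\varepsilon=1/2$ and margin $3\eta$, since no piece can contain both a low and a high site.

## 6. Conclusion

We have determined, up to a constant factor over the parameter range of Theorem 8, how many separate regions of a fixed elimination tree an update can affect. The answer depends on the number of changed factors, the separator size and the two thresholds, but not on the size of the model or the strength of its dependencies. It follows from a data-processing inequality for degree-two clusters, in which bounded quadratic variation takes the place of monotonicity. The clock in that inequality can be evaluated from cluster functions, so the cluster tree can find the rises and falls of the profile without visiting every marginal that moved.

Several questions remain. Our lower bound needs $D\ge16$ and $\eta\le\varepsilon/12$, and binary chains or very tall excursions may obey smaller bounds. We have also kept the elimination tree fixed. Finally, our running times assume exact arithmetic, and we have not implemented the algorithm. It would be useful to learn how many regions occur in protein and sequence models, and whether the $D^4$ cost of evaluating the clock can be reduced.
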